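\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\EP}{\mathsf{N}}

\begin{document}

\title{A Short Proof of the Secrecy Capacity Region of the Degraded Broadcast Channel with an Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends independent messages to two receivers and must hide both from an eavesdropper, in the sense that the leakage per channel use vanishes. Bagherikaram, Motahari and Khandani, and independently Ekrem and Ulukus, found the secrecy capacity region when the channels are degraded and the eavesdropper's is the weakest. We give a short, self-contained proof of this result, both for finite alphabets and for scalar Gaussian channels. The main simplification is in the Gaussian converse, whose earlier proofs use Costa's entropy power inequality, the minimum mean-square error or the Fisher information. We split the output of each receiver into the eavesdropper's signal and a second observation with independent noise. Given the eavesdropper's signal, what remains is an ordinary Gaussian broadcast channel, to which Bergmans' converse applies. That converse needs only Shannon's entropy power inequality in one dimension with a Gaussian summand, and we include its proof by Rioul's change of variables.
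\end{abstract}

\section{Introduction}
Shannon \cite{Sh} proposed to measure secrecy by the information that an adversary's observation carries about the message. Wyner \cite{Wy} discovered that channel noise can provide such secrecy without a key, if the adversary's channel is a degraded version of the receiver's. Leung-Yan-Cheong and Hellman \cite{LH} solved the Gaussian version of Wyner's problem, and Csisz\'ar and K\"orner \cite{CK} removed the degradedness assumption.

Broadcasting without secrecy was studied in the same decade. Cover \cite{Co} introduced superposition coding. Gallager \cite{Ga} proved it optimal for discrete degraded channels, and Bergmans \cite{Be} did so for Gaussian channels with one application of Shannon's Entropy Power Inequality (EPI).

The Broadcast Channel with an Eavesdropper (BCE) combines the two problems. Its secrecy capacity region in the degraded case was determined by Bagherikaram, Motahari and Khandani \cite[Theorems 2 and 3]{BMK} and by Ekrem and Ulukus \cite{EU1,EU2}. The hard step is the Gaussian converse. Both \cite[Section V]{BMK} and \cite[Section 4.1]{EU2} regard Shannon's EPI as insufficient for it, and both turn to finer tools. The proof in \cite{BMK} invokes Costa's strengthening of the EPI \cite{Cos}, which is itself proved by differentiating entropy along the heat flow \cite{Cos,Vi} or by a doubling argument \cite{Cou}. One proof in \cite{EU2} combines the integral formula for mutual information in terms of the Minimum Mean-Square Error (MMSE) \cite{GSV} with the single-crossing property of the MMSE. The other combines de Bruijn's identity with the Fisher information inequality.

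We show that Shannon's EPI is enough. An observation with noise variance $\sigma_j^2$ can be assembled from the eavesdropper's observation, with noise variance $\sigma_3^2>\sigma_j^2$, and a second one with independent noise of variance $(\sigma_j^{-2}-\sigma_3^{-2})^{-1}$. The eavesdropper's signal is then just side information about the input, and Bergmans' argument is unaffected by side information. No entropy is differentiated, and the one case of the EPI that we use is proved in a few lines. We also prove the remaining parts of the two capacity theorems. A single outer bound, obtained from the chain rule without the Csisz\'ar sum identity, serves both converses. A single random coding argument, with no typical sets and no quantization, serves both direct parts. The inner bound for non-degraded channels and the application to fading in \cite{BMK} are separate results, which we neither use nor reprove.

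Several ingredients are borrowed. Conditioning on the eavesdropper's signal in a converse goes back to \cite{Wy,LH}. It appears in \cite{BMK}, and \cite{EU1,EU2} write the degraded region in this conditional form. The closest precedent we know for our Gaussian step is the work of Watanabe and Oohama \cite{WO1,WO2} on key agreement from Gaussian sources, where a linear change of variables allows the EPI to be applied given the eavesdropper's observation. The splitting of a Gaussian observation underlies the incremental channel of Guo, Shamai and Verd\'u \cite{GSV}. We use Bergmans' argument in its single-letter form \cite[Chapter 5]{EK}, and the proof of the EPI is Rioul's \cite{Ri}. The code is the secret superposition code of \cite{BMK,EU1}, and its leakage is bounded by the resolvability method of Hayashi \cite{Ha}; see \cite{GCP} for resolvability with superposition codes. What is new, to our knowledge, is the reduction of the Gaussian BCE to Bergmans' converse.

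Section II fixes the model, and Section III states the achievable rates. Sections IV and V treat the discrete and the Gaussian channel, and Section VI concludes. The proofs are in the appendices.

\section{Preliminaries}
Logarithms are natural. We write $X^i=(X_1,\dots,X_i)$, $Z_{i+1}^n=(Z_{i+1},\dots,Z_n)$, and
\[
C(x)=\tfrac12\log(1+x),\qquad g(v)=\tfrac12\log(2\pi e v).
\]
Thus $g(v)$ is the differential entropy of $\mathcal N(0,v)$, and no random variable with second moment $v$ has larger entropy.

A BCE is a memoryless channel $p(y_1,y_2,z|x)$ in which Receiver $j$ observes $Y_j$ and the eavesdropper observes $Z$. The messages $W_1,W_2$ are independent, and $W_j$ is uniform on a set of size $\lceil e^{nR_j}\rceil$. A code of length $n$ consists of a stochastic encoder, which maps $(W_1,W_2)$ to $X^n$, and of decoders which estimate $W_j$ from $Y_j^n$. Their error probabilities are $P_{e,1}$ and $P_{e,2}$.

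\begin{defi}
A pair $(R_1,R_2)$ of non-negative rates is achievable if some sequence of codes satisfies
\begin{equation}\label{ach}
P_{e,1}+P_{e,2}\to0,\qquad \tfrac1n I(W_1,W_2;Z^n)\to0 .
\end{equation}
The secrecy capacity region is the closure of the set of achievable pairs.
\end{defi}

Since $I(W_j;Z^n)\le I(W_1,W_2;Z^n)$, the second condition is equivalent to the three equivocation conditions of \cite{BMK} taken together. Each of $P_{e,1}$, $P_{e,2}$ and $I(W_1,W_2;Z^n)$ involves only one output. We may therefore change the joint law of the outputs freely, as long as the marginals $p(y_1|x)$, $p(y_2|x)$ and $p(z|x)$ are kept.

\begin{defi}
A BCE is degraded if it has the same marginals as a channel for which $X\to Y_1\to Y_2\to Z$ is a Markov chain.
\end{defi}

\begin{defi}
The Gaussian BCE (G-BCE) has real outputs $Y_1=X+N_1$, $Y_2=X+N_2$ and $Z=X+N_3$. The noises $N_j\sim\mathcal N(0,\sigma_j^2)$ are independent of the input, and $0<\sigma_1^2\le\sigma_2^2\le\sigma_3^2$. Codes must satisfy $\frac1n\sum_i\E X_i^2\le P$, where $P>0$.
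\end{defi}

The G-BCE is degraded. Throughout, an auxiliary variable $U$ is understood to satisfy $U\to X\to(Y_1,Y_2,Z)$.

\section{Achievable Rates for the Degraded BCE}
Superposition coding with a random dummy index in each layer gives the following rates.

\begin{thm}\label{th1}
Consider either a degraded BCE and a pair $(U,X)$ with all alphabets finite, or the G-BCE and a zero-mean jointly Gaussian pair $(U,X)$ with $\E X^2<P$. The secrecy capacity region contains all non-negative $(R_1,R_2)$ such that
\begin{align}
R_1&\le I(X;Y_1|U)-I(X;Z|U),\label{d1}\\
R_2&\le I(U;Y_2)-I(U;Z).\label{d2}
\end{align}
\end{thm}
The proof is in Appendix \ref{app1}.

\section{The Capacity Region of the Discrete Degraded BCE}
For finite alphabets these rates cannot be improved. This is Theorem 2 of \cite{BMK}.

\begin{thm}\label{th2}
The secrecy capacity region of a degraded BCE with finite alphabets is the closure of the set of non-negative pairs that satisfy \eqref{d1} and \eqref{d2} for some $p(u,x)$ with $U$ finite.
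\end{thm}
The proof is in Appendix \ref{app2}. Its converse is the usual one for a degraded broadcast channel, with every term conditioned on $Z^n$.

\begin{rem}
The statement in \cite{BMK} also takes a convex hull. This does not change the set, because the secrecy capacity region is convex by time sharing.
\end{rem}

\section{The Capacity Region of the Gaussian BCE}
We first replace the G-BCE by an equivalent channel. Suppose that $\sigma_2^2<\sigma_3^2$, and define $0<\tau_1\le\tau_2$ by
\[
\frac1{\tau_j}=\frac1{\sigma_j^2}-\frac1{\sigma_3^2},\qquad j=1,2 .
\]
Take independent noises $M_1\sim\mathcal N(0,\tau_1)$, $M_2\sim\mathcal N(0,\tau_2-\tau_1)$ and $N_3\sim\mathcal N(0,\sigma_3^2)$, and set
\begin{equation}\label{split}
\tY_1=X+M_1,\qquad \tY_2=\tY_1+M_2,\qquad Z=X+N_3 .
\end{equation}
The weighted average
\begin{equation}\label{avg}
Y_j=\sigma_j^2\left(\frac{\tY_j}{\tau_j}+\frac{Z}{\sigma_3^2}\right)
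\end{equation}
equals $X$ plus Gaussian noise of variance $\sigma_j^4(1/\tau_j+1/\sigma_3^2)=\sigma_j^2$. Hence every code for the G-BCE works equally well on the channel \eqref{split}, provided that the decoders may also read $Z^n$. The gain is that the noise $M_2$ between the two receivers is independent of $Z$, so the EPI can be applied conditionally on $Z$. This yields Theorem 3 of \cite{BMK}.

\begin{thm}\label{th3}
For $0<\sigma_1^2\le\sigma_2^2\le\sigma_3^2$, the secrecy capacity region of the G-BCE consists of the non-negative pairs for which some $\alpha\in[0,1]$ gives
\begin{align}
R_1&\le C\left(\frac{\alpha P}{\sigma_1^2}\right)-C\left(\frac{\alpha P}{\sigma_3^2}\right),\label{g1}\\
R_2&\le C\left(\frac{(1-\alpha)P}{\alpha P+\sigma_2^2}\right)-C\left(\frac{(1-\alpha)P}{\alpha P+\sigma_3^2}\right).\label{g2}
\end{align}
\end{thm}
The proof is in Appendix \ref{app3}. It does not depend on the next two remarks.

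\begin{rem}
For $\sigma_2^2<\sigma_3^2$, the proof identifies this region with the capacity region of an ordinary Gaussian broadcast channel. That channel has noise variances $\tau_1,\tau_2$ and power $P\sigma_3^2/(P+\sigma_3^2)$, the variance of an $\mathcal N(0,P)$ input given the eavesdropper's signal.
\end{rem}

\begin{rem}
The obstruction in \cite[Section 4.1]{EU2} arises when the EPI is conditioned on $U$ alone. Conditioning on $Z$ supplies the extra strength that \cite{BMK} draws from Costa's inequality. To see this, let $\E Y_1^2<\infty$, $Y_2=Y_1+N'$ and $Z=Y_2+N''$, with independent Gaussian increments of variances $\beta\Delta$ and $(1-\beta)\Delta$, where $0<\beta<1$ and $\Delta>0$. Then $Y_2=(1-\beta)Y_1+\beta Z+D$, where $D\sim\mathcal N(0,\beta(1-\beta)\Delta)$ is independent of $(Y_1,Z)$. In terms of $\EP=e^{2h}/(2\pi e)$, Shannon's EPI given $Z$ reads
\[
\EP(Y_2|Z)\ge(1-\beta)^2\,\EP(Y_1|Z)+\beta(1-\beta)\Delta .
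\]
The chain rule gives $\EP(Y_1|Z)=\Delta\EP(Y_1)/\EP(Z)$ and $\EP(Y_2|Z)=(1-\beta)\Delta\EP(Y_2)/\EP(Z)$. Substituting, we obtain $\EP(Y_2)\ge(1-\beta)\EP(Y_1)+\beta\EP(Z)$, which is Costa's inequality.
\end{rem}

\section{Conclusion}
We reproved the secrecy capacity region of the two-receiver degraded BCE, for finite alphabets and for scalar Gaussian channels. In both cases the converse is the classical broadcast converse conditioned on the eavesdropper's signal. In the Gaussian case, this becomes possible once the eavesdropper's noise is made independent of the noise between the receivers.

\appendices
\section{Proof of Theorem \ref{th1}}\label{app1}
Let $r_1,r_2$ be the right sides of \eqref{d1} and \eqref{d2}. Degradedness gives $I(U;Y_2)\le I(U;Y_1)$, so
\begin{equation}\label{sum}
r_1+r_2\le I(X;Y_1)-I(X;Z).
\end{equation}
The capacity region is closed, so we may shrink the rates slightly and fix $\delta>0$ such that $R_j+2\delta<r_j$ whenever $R_j>0$. A receiver with $R_j=0$ has only one possible message and never errs.

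1) \textit{Codebook Generation}: Let $K_1=\lceil e^{n(I(X;Z|U)+\delta)}\rceil$, $K_2=\lceil e^{n(I(U;Z)+\delta)}\rceil$ and $L_j=K_j\lceil e^{nR_j}\rceil$. The dummy index $k_j$ ranges over $\{1,\dots,K_j\}$. Draw $L_2$ cloud centers $u^n(w_2,k_2)$ independently from $\prod_ip(u_i)$. Around each center, draw $L_1$ codewords $x^n(w_2,k_2,w_1,k_1)$ independently from $\prod_ip(x_i|u_i)$.

2) \textit{Encoding}: The encoder picks $(k_1,k_2)$ uniformly and sends $x^n(w_2,k_2,w_1,k_1)$. Call this codeword $X^n$ and its center $U^n$.

3) \textit{Decoding}: Below, $p$ always denotes the product laws or densities. Receiver 1 outputs the index $w_1$ of a codeword maximizing $p(Y_1^n|x^n)$. Receiver 2 outputs the index $w_2$ of a center maximizing $p(Y_2^n|u^n)$.

4) \textit{Error Probability Analysis}: For $A\in\{U,X\}$ and $B\in\{Y_1,Y_2,Z\}$, put $\Lambda_{AB}=p(B^n|A^n)/p(B^n)$. Averaged over the codebook, the letters of $(A^n,B^n)$ are i.i.d. The one-letter log-ratio is integrable, since it takes finitely many values or is quadratic in Gaussian variables. By the law of large numbers,
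\begin{equation}\label{lln}
\tfrac1n\log\Lambda_{AB}\to I(A;B)\quad\text{in $L^1$, and hence in probability.}
\end{equation}
Condition on the four transmitted indices and on $(U^n,X^n,B^n)$. For any codeword $x^n$ with a different index, the conditional mean of $p(B^n|x^n)/p(B^n)$ is
\begin{equation}\label{mean}
\Lambda_{UB}\ \text{ if it is in the transmitted cloud},\qquad 1\ \text{ otherwise}.
\end{equation}
Similarly, $p(B^n|u^n)/p(B^n)$ has conditional mean $1$ for every other center. An error requires some competitor to have a ratio at least as large as the true one. Markov's inequality and the union bound give
\[
\E P_{e,1}\le\E\min\left\{1,\frac{L_1\Lambda_{UY_1}}{\Lambda_{XY_1}}+\frac{L_1L_2}{\Lambda_{XY_1}}\right\},\qquad
\E P_{e,2}\le\E\min\left\{1,\frac{L_2}{\Lambda_{UY_2}}\right\}.
\]
By \eqref{lln} and \eqref{sum}, the normalized logarithms of the three fractions converge in probability to limits that are at most
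\[
R_1-r_1+\delta,\qquad (R_1-r_1)+(R_2-r_2)+2\delta,\qquad R_2-r_2+\delta .
\]
The first two are negative if $R_1>0$, and the third is negative if $R_2>0$. Hence $\E P_{e,1}+\E P_{e,2}\to0$.

5) \textit{Equivocation Calculation}: Let $\overline\Lambda$ be the average of $p(Z^n|x^n)/p(Z^n)$ over the $K_1K_2$ codewords that carry the transmitted messages. With $\mathcal C$ denoting the codebook,
\[
I(W_1,W_2;Z^n|\mathcal C)\stackrel{(a)}{\le}\E\log\overline\Lambda
\stackrel{(b)}{\le}\E\log\left(\frac{\Lambda_{XZ}}{K_1K_2}+\frac{\Lambda_{UZ}}{K_2}+1\right)\stackrel{(c)}{=}o(n).
\]
The gap in $(a)$ is the mean divergence of the code's output law from $p(z^n)$, which is non-negative. Step $(b)$ is Jensen's inequality under the conditioning used for \eqref{mean}. Step $(c)$ follows from $\log(a+b+1)\le\log3+(\log a)^++(\log b)^+$ and \eqref{lln}, because $\log(K_1K_2)\ge nI(X;Z)$ and $\log K_2\ge nI(U;Z)$.

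6) \textit{Power Constraint}: On the G-BCE, the encoder sends the zero word whenever the selected codeword has energy above $nP$. Since $\E X^2<P$, this event has probability $o(1)$ and adds $o(1)$ to the mean error probabilities. The eavesdropper's new output can be simulated from the old one and the indicator of the event, so the leakage grows by at most $\log2$.

In both cases the codebook average of $P_{e,1}+P_{e,2}+\frac1nI(W_1,W_2;Z^n)$ tends to zero. Some sequence of codebooks therefore satisfies \eqref{ach}.

\section{Proof of Theorem \ref{th2}}\label{app2}
\textit{Achievability}: This is Theorem \ref{th1}.

\textit{Converse}: The following bound does not need degradedness. It will be used for the Gaussian channel as well.

\begin{lem}\label{outer}
Consider a BCE with finite or real alphabets. Suppose that $(R_1,R_2)$ is achievable when both decoders may also read $Z^n$. Then for every $\epsilon>0$ there is a pair $(U,X)$ such that
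\[
R_1-\epsilon\le I(X;Y_1,Y_2|U,Z),\qquad R_2-\epsilon\le I(U;Y_2|Z).
\]
If the alphabets are finite, so is $U$. If the codes obey the power constraint, then $\E X^2\le P$.
\end{lem}
\begin{IEEEproof}
Write $\mathbf Y=(Y_1,Y_2)$ and $U_i=(W_2,\mathbf Y^{i-1},Z^{i-1},Z_{i+1}^n)$. Both $I(W_2;Z^n)$ and $I(W_1;W_2,Z^n)=I(W_1;Z^n|W_2)$ are $o(n)$ by \eqref{ach}. Hence
\begin{align*}
nR_1-o(n)&\stackrel{(a)}{\le}I(W_1;\mathbf Y^n|W_2,Z^n)=\sum_{i=1}^nI(W_1;\mathbf Y_i|U_i,Z_i)\stackrel{(b)}{\le}\sum_{i=1}^nI(X_i;\mathbf Y_i|U_i,Z_i),\\
nR_2-o(n)&\stackrel{(a)}{\le}I(W_2;Y_2^n|Z^n)=\sum_{i=1}^nI(W_2;Y_{2i}|Y_2^{i-1},Z^n)\stackrel{(c)}{\le}\sum_{i=1}^nI(U_i;Y_{2i}|Z_i).
\end{align*}
Here $(a)$ combines the two leakage bounds with Fano's inequality. Step $(b)$ uses the Markov chain $(W_1,U_i)\to X_i\to(\mathbf Y_i,Z_i)$, which holds because the channel is memoryless. Step $(c)$ holds because $U_i$ contains $(W_2,Y_2^{i-1},Z^{i-1},Z_{i+1}^n)$.

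Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $U=(Q,U_Q)$ and $(X,\mathbf Y,Z)=(X_Q,\mathbf Y_Q,Z_Q)$. The two final sums equal $nI(X;\mathbf Y|U,Z)$ and $nI(U;Y_2|Z,Q)\le nI(U;Y_2|Z)$. Taking $n$ large proves the lemma.
\end{IEEEproof}

For a degraded BCE we may assume that $X\to Y_1\to Y_2\to Z$ is a Markov chain. Then
\begin{align*}
I(X;Y_1,Y_2|U,Z)&=I(X;Y_1,Y_2,Z|U)-I(X;Z|U)=I(X;Y_1|U)-I(X;Z|U),\\
I(U;Y_2|Z)&=I(U;Y_2,Z)-I(U;Z)=I(U;Y_2)-I(U;Z).
\end{align*}
Letting $\epsilon\to0$ in Lemma \ref{outer} proves the converse.

\section{Proof of Theorem \ref{th3}}\label{app3}
\textit{Achievability}: Apply Theorem \ref{th1} with independent $U\sim\mathcal N(0,(1-\alpha)P')$ and $X-U\sim\mathcal N(0,\alpha P')$, where $P'<P$. The bounds \eqref{d1} and \eqref{d2} become \eqref{g1} and \eqref{g2} with $P'$ in place of $P$. Now let $P'\to P$.

\textit{Converse}: Let $(R_1,R_2)$ be achievable, and assume first that $\sigma_2^2<\sigma_3^2$. By \eqref{avg}, Lemma \ref{outer} applies to the channel \eqref{split}. It gives a pair $(U,X)$, independent of $(M_1,M_2,N_3)$ and with $\E X^2\le P$, such that
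\begin{align}
R_1-\epsilon&\le I(X;\tY_1|U,Z)=h(\tY_1|U,Z)-g(\tau_1),\label{c1}\\
R_2-\epsilon&\le I(U;\tY_2|Z)=h(\tY_2|Z)-h(\tY_2|U,Z).\label{c2}
\end{align}
We dropped $\tY_2$ from \eqref{c1} because it is $\tY_1$ plus independent noise.

Put $q(a)=a/(1+a/\sigma_3^2)$ and $\lambda=P/(P+\sigma_3^2)$. The second moment of $\tY_j-\lambda Z$ is at most $(1-\lambda)^2P+\lambda^2\sigma_3^2+\tau_j=q(P)+\tau_j$. Therefore
\begin{equation}\label{range}
g(\tau_j)=h(\tY_j|X,U,Z)\le h(\tY_j|U,Z)\le h(\tY_j|Z)\le g\big(q(P)+\tau_j\big),\qquad j=1,2 .
\end{equation}
Since $q$ is continuous and $q(0)=0$, there is an $\alpha\in[0,1]$ with
\begin{equation}\label{alpha}
h(\tY_1|U,Z)=g\big(q(\alpha P)+\tau_1\big).
\end{equation}
The noises $M_1,M_2$ are independent of $(X,U,Z)$. So the EPI, in the form of Lemma \ref{epi} of Appendix \ref{app4} with $T=(U,Z)$, gives
\begin{equation}\label{low}
h(\tY_2|U,Z)\ge g\big(q(\alpha P)+\tau_2\big).
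\end{equation}
Substituting \eqref{range}--\eqref{low} into \eqref{c1} and \eqref{c2}, we get
\[
R_1-\epsilon\le C\left(\frac{q(\alpha P)}{\tau_1}\right),\qquad
R_2-\epsilon\le C\left(\frac{q(P)}{\tau_2}\right)-C\left(\frac{q(\alpha P)}{\tau_2}\right).
\]
The right sides are those of \eqref{g1} and \eqref{g2}, because
\[
1+\frac{q(a)}{\tau_j}=\frac{1+a/\sigma_j^2}{1+a/\sigma_3^2}
\qquad\text{and}\qquad
C\left(\frac P{\sigma^2}\right)-C\left(\frac{\alpha P}{\sigma^2}\right)=C\left(\frac{(1-\alpha)P}{\alpha P+\sigma^2}\right).
\]
Let $\epsilon\to0$ along a sequence on which $\alpha$ converges. This proves the converse for $\sigma_2^2<\sigma_3^2$. If $\sigma_2^2=\sigma_3^2$, run the same argument with $\sigma_3^2+\epsilon$ in place of $\sigma_3^2$. This is allowed because extra noise at the eavesdropper cannot increase the leakage.

\section{A Complementary Lemma for the Gaussian Converse}\label{app4}
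The lemma below is the case of Shannon's EPI that is needed for the Gaussian broadcast channel without secrecy. We prove it by Rioul's method \cite{Ri}.

\begin{lem}\label{epi}
Let $(X,T)$, $M_1\sim\mathcal N(0,\tau)$ and $M_2\sim\mathcal N(0,b^2)$ be independent, with $\E X^2<\infty$, $\tau>0$ and $b\ge0$. If $h(X+M_1|T)=g(v)$, then $h(X+M_1+M_2|T)\ge g(v+b^2)$.
\end{lem}
\begin{IEEEproof}
We use the change of variables formula $h(\psi(G))=g(1)+\E\log\psi'(G)$, for a standard normal $G$ and a $C^1$ function $\psi$ with $\psi'>0$.

Given $T=t$, the variable $A=X+M_1$ has a continuous positive density bounded by $(2\pi\tau)^{-1/2}$. Let $F_t$ be its distribution function and $\Phi$ the standard normal one. Then $\varphi_t=F_t^{-1}\circ\Phi$ is $C^1$ with positive derivative. We may thus write $A=\varphi_T(G)$ and $M_2=bG'$, where $G,G'$ are standard normal and $G,G',T$ are independent. By the formula, the hypothesis says that
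\begin{equation}\label{zero}
\E\log\big(\varphi_T'(G)/\sqrt v\big)=0 .
\end{equation}
This expectation converges absolutely, since the conditional density is bounded and $h(A|T)$ is finite.

Let $c=\sqrt{v/(v+b^2)}$ and $s=b/\sqrt{v+b^2}$, so that $c^2+s^2=1$. Define $S,S'$ by the rotation $G=cS-sS'$, $G'=sS+cS'$. Then $S,S'$ are standard normal and $S,S',T$ are independent. For fixed $(T,S')$, the sum $A+M_2$ is a function of $S$ with derivative
\[
c\,\varphi_T'(G)+sb=\sqrt{v+b^2}\,\Big(c^2\varphi_T'(G)/\sqrt v+s^2\Big)>0 .
\]
Consequently,
\begin{align*}
h(A+M_2|T)\ge h(A+M_2|T,S')
&\stackrel{(a)}{=}g(v+b^2)+\E\log\Big(c^2\varphi_T'(G)/\sqrt v+s^2\Big)\\
&\stackrel{(b)}{\ge}g(v+b^2)+c^2\,\E\log\big(\varphi_T'(G)/\sqrt v\big)\stackrel{(c)}{=}g(v+b^2),
\end{align*}
where $(a)$ is the change of variables formula, $(b)$ is the concavity of the logarithm, and $(c)$ is \eqref{zero}.
\end{IEEEproof}

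\begin{thebibliography}{99}
\bibitem{Sh} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, pp. 656--715, 1949.
\bibitem{Wy} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, pp. 1355--1387, 1975.
\bibitem{LH} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 451--456, 1978.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, pp. 339--348, 1978.
\bibitem{Co} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, pp. 2--14, 1972.
\bibitem{Ga} R. G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol. 10, no. 3, pp. 3--14, 1974.
\bibitem{Be} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, pp. 279--280, 1974.
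\bibitem{BMK} G. Bagherikaram, A. S. Motahari, and A. K. Khandani, ``Secrecy rate region of the broadcast channel with an eavesdropper,'' arXiv:0910.3658, 2009.
\bibitem{EU1} E. Ekrem and S. Ulukus, ``Secrecy capacity of a class of broadcast channels with an eavesdropper,'' arXiv:0812.0319, 2008.
\bibitem{EU2} E. Ekrem and S. Ulukus, ``The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel,'' arXiv:0903.3096, 2009.
\bibitem{Cos} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, pp. 751--760, 1985.
\bibitem{Vi} C. Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 1695--1696, 2000.
\bibitem{Cou} T. A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033, 2016.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 1261--1282, 2005.
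\bibitem{WO1} S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' arXiv:1001.3705, 2010.
\bibitem{WO2} S. Watanabe and Y. Oohama, ``Secret key agreement from vector Gaussian sources by rate limited public communication,'' arXiv:1009.5760, 2010.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{Ri} O. Rioul, ``Yet another proof of the entropy power inequality,'' arXiv:1606.05969, 2016; see also ``Optimal transportation to the entropy-power inequality,'' arXiv:1701.08534, 2017.
\bibitem{Ha} M. Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' arXiv:0904.0308, 2009.
\bibitem{GCP} Z. Goldfeld, P. Cuff, and H. H. Permuter, ``Wiretap channels with random states non-causally available at the encoder,'' arXiv:1608.00743, 2016.
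\end{thebibliography}

\end{document}
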